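# Tight Information-Theoretic Generalization Bounds for Link Prediction and Label Propagation on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu showed that a transductive learner whose weights carry $\iota$ nats about a balanced split of $n$ examples has expected generalization gap $O(\sqrt{\iota/n})$, and proposed link prediction as an application. A link predictor, however, reads the training edges when it predicts, and label propagation reads the training labels. We determine what happens to the bound when each prediction may depend arbitrarily on the other training examples within distance $L$. On every graph, we construct a learner whose gap is at least $0.84$ times the value of an explicit concave program over cliques. For balanced splits of sparse random graphs, with maximum degree and depth fixed and size tending to infinity, we prove that no learner exceeds $3/2+o(1)$ times that value plus $O(1/n)$. In this regime, on random $\Delta$-regular graphs, the optimal bound for link prediction has order $\min\{1,\sqrt{(\Delta-1)^{\lceil L/2\rceil}\iota/n}\}$ for $\iota\ge1$. For label propagation the exponent is $\lfloor L/2\rfloor$. A factor exponential in the depth is therefore unavoidable, but its exponent is about half of what the receptive field suggests.

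## 1 Introduction

In transductive learning, a fixed set of $n$ examples is divided by a uniform permutation $Z$ into $m$ training examples and $u$ test examples. For losses in $[0,1]$, Tang and Liu [22, Theorem 1] proved that the difference $\mathcal E$ between the test and training errors of a hypothesis $W$ satisfies

$$|\mathbb E\,\mathcal E|\le\sqrt{\frac{C_{m,u}}2\Big(\frac1m+\frac1u\Big)I(Z;W)},\qquad C_{m,u}=1+o(1).\tag{1}$$

Their main motivation is graph neural networks (GNNs). Section 5.2 of the preprint version suggests applying the bounds to link prediction by taking the edges as the examples.

The proof of (1) requires the loss on an example to be determined by that example and the weights. This holds for node classification from features alone. It fails when a link predictor passes messages along the training edges [24], or when a node classifier receives the training labels as inputs [20]. In both cases the split reaches the prediction without passing through $W$. Including the whole training set in $W$ restores the assumption but makes (1) vacuous.

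Practitioners prevent the most direct leak by masking the example being predicted [20, 24, 25]. It is then natural to ask how much of (1) survives masking. General tools for dependent variables give an extra factor of roughly the size of the receptive field under the square root. For depth $L$ and degree $\Delta$, this size is of order $(\Delta-1)^L$.

We show that on sparse random graphs the correct factor is governed by *cliques*, meaning sets of examples that all see one another. These are much smaller than receptive fields. Our contributions are as follows.

- On every graph and for every split ratio, we construct a masked learner whose gap is at least $0.84\,\Psi(\iota)/n$, where $\Psi$ is a concave program over cliques (Theorem 1).
- For fixed degree and depth, we prove a sub-Gaussian inequality on large sparse random graphs that holds simultaneously for all local predictors, including those designed after seeing the graph (Theorem 2). For balanced splits, it shows that the construction is optimal within a factor $1.8$, apart from an additive $O(1/n)$ (Theorem 3).
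- On large random regular graphs with balanced splits, we identify the factor missing from (1) up to a ratio $\sqrt{2/\pi}$ when $1/n\ll\iota\ll n$, and we also bound it for unbalanced splits (Corollary 1). An exponential factor remains when messages travel only along training edges, provided those edges branch sufficiently (Proposition 1).

## 2 Related Work

**Information-theoretic Generalization Theory.** Mutual information bounds were introduced in [19, 23], and their conditional form in [21]. The closest work is [22], which establishes both forms for random splits. Its setting is the case $L=0$ of ours.

**Learning with Graph Dependence.** Janson's inequality [16] and chromatic PAC-Bayesian bounds [18] divide the examples into independent classes and pay for the number of classes. A recent regression analysis of GNNs also pays a power of the receptive field size [11]. In our setting, a class must consist of examples at pairwise distance greater than $L$. For the vertices of a sparse random graph with large mean degree $\Delta$ and fixed $L$, this forces order $\Delta^L/\log\Delta$ classes at least [1]. Our factor for random $\Delta$-regular graphs has order $(\Delta-1)^{\lfloor L/2\rfloor}$.

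**Index Coding.** Recovering each bit of a string from a short message and some other bits is the index coding problem [5, 7]. Yao's box problem is an adaptive version, and its bounds depend on the number of bits read [14]. Our construction is a noisy, overlapping version of the clique-parity code of Birk and Kol [7]. Our upper bound builds on the chain-rule argument of [5]. For random graphs, [13] gives tight bounds on linear codes with exact recovery. We need to handle nonlinear predictors with an arbitrarily small advantage.

**Entropy on Random Graphs.** The first-moment count in Lemma 4 is standard; see [4, 9, 10] and [3, Theorem 1.5]. Random orders are used to study entropy on trees in [2]. We combine the count with independent copies of the split, which make the cost of choosing a predictor negligible, and with an order adapted to the cliques of the covering tree.

## 3 Preliminaries

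### 3.1 Notations

Logarithms are natural unless a base is shown, and $\operatorname{erf}(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt$. We give the edges of a graph unit length and identify each edge with its midpoint. A *point* is a vertex or a midpoint. The *sites* are the vertices in the node task and the edges in the link task. All statements apply to both tasks unless we say otherwise.

Fix integers $\Delta\ge3$ and $L\ge1$, and let $\mathbb T$ be the infinite $\Delta$-regular tree. Let $Q$ be the number of sites of $\mathbb T$ within distance $L$ of a site. Let $\omega$ be the largest number of sites within distance $L/2$ of a point. Summing geometric series gives

$$(\Delta-1)^L\le Q\le4(\Delta-1)^L,\qquad(\Delta-1)^h\le\omega\le4(\Delta-1)^h,\tag{2}$$

where $h=\lfloor L/2\rfloor$ in the node task and $h=\lceil L/2\rceil$ in the link task. For $L=1,2,3$, the values of $\omega$ are $2,\ \Delta+1,\ 2\Delta$ in the node task and $\Delta,\ 2\Delta-1,\ \Delta^2$ in the link task.

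A site of a graph is *tree-like* if the vertices within distance $2L$ of it induce a tree.

### 3.2 Transductive Learning with Local Predictors

Let $G$ be a graph on $[N]$, and let $D$ be a set of $n$ sites with fixed features and labels. In link prediction, $G$ is the graph of candidate pairs. Write

$$\mathcal N_i=\{j\in D\setminus\{i\}:\operatorname{dist}_G(i,j)\le L\}.$$

A *clique* is a nonempty subset of $D$ whose pairwise distances are at most $L$. If $G$ has maximum degree at most $\Delta$, then $|\mathcal N_i|+1\le Q$.

The training set $T$ consists of the first $m$ entries of a uniform permutation $Z$ of $D$. We put $u=n-m$ and $k=\min(m,u)\ge1$.

**Definition 1 (Local learner).** *An $L$-local learner consists of a kernel $P_{W|Z}$ and losses $\ell_i(w,T\cap\mathcal N_i)\in[0,1]$ for $i\in D$. Its generalization gap is*

$$\mathcal E=\frac1u\sum_{i\notin T}\ell_i(W,T\cap\mathcal N_i)-\frac1m\sum_{i\in T}\ell_i(W,T\cap\mathcal N_i).$$

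*We denote by $\Gamma(\iota)$ the supremum of $|\mathbb E\,\mathcal E|$ over $L$-local learners with $I(Z;W)\le\iota$.*

Thus $\Gamma$ is the best possible replacement for the right side of (1). The functions $\ell_i$ may depend on the whole graph, the features and the labels. The condition $i\notin\mathcal N_i$ expresses masking. The definition covers $L$-layer message-passing networks with the target masked. Normalizing by the training degrees of neighbors uses one additional hop.

**Definition 2 (Spread random graph).** *A sequence of random simple graphs $G_N$ on $[N]$ is spread if, for some constant $\alpha$, every graph $H$ on $[N]$ of maximum degree at most $\Delta$ satisfies $\mathbb P(H\subseteq G_N)\le\alpha^NN^{-|E(H)|}$.*

Any model with independent edges of probability $O(1/N)$ is spread, including sparse stochastic block models. Uniform $\Delta$-regular graphs are also spread (Appendix A).

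## 4 Information-Theoretic Generalization Bounds for Local Predictors

### 4.1 Establishing Lower Bounds by Noisy Parities

Divide an information budget $\iota$ among the cliques, and let each example collect the shares of the cliques containing it. Define

$$\Psi(\iota)=\max\Big\{\sum_{i\in D}\min\{1,\sqrt{\beta_i}\}:\ \beta_i=\sum_{K\ni i}b_K,\quad b_K\ge0,\quad\sum_Kb_K\le\iota\Big\}.\tag{3}$$

Using only singletons gives $\Psi(\iota)\ge\min\{n,\sqrt{n\iota}\}$, which corresponds to the rate in (1) for $m=u$.

**Theorem 1.** *For every $G,D,m,u$ and $\iota\ge0$, there is an $L$-local binary classifier, using only training labels and satisfying $I(Z;W)\le\iota$, whose zero-one gap obeys*

$$\mathbb E\,\mathcal E\ge0.84\,\Psi(\iota)/n$$

*when all labels are positive. A variant satisfies $I(Z;W)\le\iota$ and $\mathbb E\,\mathcal E\ge0.42\,\Psi(\iota)/n$ for every binary labeling.*

The learner stores one noisy parity for each clique. Every member of the clique can cancel the contributions of the others, so the same stored information helps all members.

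Its posterior has KL divergence at most $\iota$ from a fixed prior for every split. Its conditional mutual information given a transductive supersample is also at most $I(Z;W)$. The example therefore limits the weight-based PAC-Bayesian and conditional bounds of [22] as well. It does not affect the bounds there that measure information in predictions or losses.

### 4.2 Establishing Upper Bounds on Sparse Random Graphs

Call positive weights $(a_i)_{i\in D}$ *admissible* if $\sum_{i\in K}1/a_i\le1$ for every clique $K$. For example, $a_i$ may be the size of the largest clique containing $i$. A *local sum* is a function

$$X(\varepsilon)=\sum_{i\in D}\varepsilon_if_i(\varepsilon_{\mathcal N_i}),\qquad\varepsilon\in\{\pm1\}^D,\quad|f_i|\le1.$$

**Theorem 2.** *Fix $\Delta$, $L$ and $\eta\in(0,1)$, and let $G_N$ be spread. For sufficiently large $N$, the following holds with probability at least $1-e^{-N}$. For every subgraph $G\subseteq G_N$ of maximum degree at most $\Delta$, every set $D$ of its sites, all admissible weights, every local sum $X$ and every $\lambda\in\mathbb R$,*

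$$\log\mathbb E_\varepsilon e^{\lambda X(\varepsilon)}\le\frac{\lambda^2}2\Big((1+\eta)\sum_{i\in D}a_i+\eta N\Big),\tag{4}$$

*where $\varepsilon$ is uniform on $\{\pm1\}^D$.*

Since the subgraph is arbitrary, the theorem covers any rule for capping the degrees of a sparse block model. It yields a converse to Theorem 1.

**Theorem 3.** *Fix $\Delta$, $L$ and $\eta\in(0,1)$, and let $G_N$ be spread. For sufficiently large $N$, the following holds with probability at least $1-e^{-N}$. For every subgraph $G\subseteq G_N$ of maximum degree at most $\Delta$, every $D,m,u$ with $k\ge\eta N$, and every $\iota\ge0$,*

$$0.84\,\frac{\Psi(\iota)}n\le\Gamma(\iota)\le\Big(\frac32+\eta\Big)\frac{\Psi(\iota)}{\sqrt{2kn}}+\frac{2Q^2}k.\tag{5}$$

For $m=u$ we have $\sqrt{2kn}=n$, so for small $\eta$ the leading terms differ by a factor less than $1.8$. The last term is negligible when $\iota\gg1/n$. Some term of order $1/n$ is needed: if each $\ell_i$ indicates whether one fixed member of $\mathcal N_i$ is in $T$, a constant $W$ has expected gap $1/(n-1)$.

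### 4.3 Connection with Storage Codes

The upper bound in (5) cannot hold on all graphs with an absolute constant. There are triangle-free graphs carrying binary linear codes of rate arbitrarily close to one, in which every symbol is determined by its neighbors [6, 15].

On such a graph, let $W$ be the coset of the indicator vector of $T$. Each vertex can recover its own membership in $T$ from $W$ and its neighbors. This gives gap $1$ with $L=1$ and with $\iota/n$ arbitrarily small. Yet cliques have at most two members, so $\Psi(\iota)/n\le\sqrt{2\iota/n}$. Disjoint copies give arbitrarily large examples of the same degree.

## 5 Applications

### 5.1 Depth and Degree on Random Regular Graphs

**Corollary 1.** *Fix $\Delta$, $L$ and $\eta\in(0,1)$. Let $G$ be a uniform $\Delta$-regular graph on $[N]$, and let $D$ contain all its sites. For sufficiently large $N$, with probability at least $1-2e^{-N}$, all splits with $k\ge\eta N$ and all $\iota\ge0$ satisfy*

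$$(1-\eta)\operatorname{erf}\sqrt{\frac{\omega\iota}n}\le\Gamma(\iota)\le\sqrt{\iota\,\min\Big\{\frac{\omega+\eta}k,\ \frac{3\omega}n+\frac{3\log_2Q}k\Big\}}+\frac{2Q^2}k.\tag{6}$$

Suppose $m=u$ and $1/n\ll\iota\ll n$. Then the best factor by which to multiply the right side of (1) lies asymptotically between $\sqrt{2\omega/\pi}$ and $\sqrt\omega$. One-hop label propagation costs only a constant. One-layer link prediction already costs order $\sqrt\Delta$, and a second layer changes this by only a constant.

Balance is not essential when $\omega$ is large. If $k/n\ge(\log_2Q)/\omega$ and $\iota\ge1$, then (6) and $\Gamma\le1$ show that $\Gamma(\iota)$ has order $\min\{1,\sqrt{\omega\iota/n}\}$, with absolute constants.

### 5.2 Link Prediction on the Training Graph

Definition 1 allows messages along all candidate edges. Many link predictors use only training edges. Their prediction for $i$ depends on the split only through $W$ and the training edges reachable in at most $L$ steps from an endpoint of $i$ in $T\setminus\{i\}$. Our upper bounds apply to these predictors, and the lower bound persists with a smaller base.

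**Proposition 1.** *Fix $\Delta$ and $L$. Consider $\Delta$-regular graphs with $n\to\infty$ edges, all but $o(n)$ of them tree-like. Let every edge be a positive example. Suppose $m/n\to\rho\in(0,1)$ and $\mu=\rho(\Delta-1)\ge2$. For sufficiently large $n$ and every $\iota\ge0$, some predictor of the above form satisfies $I(Z;W)\le\iota$ and, for the zero-one loss,*

$$\mathbb E\,\mathcal E\ge\frac14\min\Bigg\{1,\sqrt{\frac{\Delta\,\mu^{\lceil L/2\rceil-1}\,\iota}{2n}}\Bigg\}.$$

For fixed $L$ and $\rho$, the power $\Delta^{\lceil L/2\rceil}$ is therefore also optimal for this smaller class on random regular graphs.

## 6 Conclusion

When predictions read nearby training examples, the mutual information bound needs a correction even if the target is masked. For balanced splits of sparse random graphs, the clique program (3) determines the corrected bound within a constant factor and an additive $O(1/n)$.

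The upper bounds are asymptotic at fixed degree and depth, and the graph size required by the proof is very large. The lower bounds use parity features, so particular architectures may admit smaller gaps. Growing depth remains open, as does the exact exponential base for predictors restricted to training edges.

## A Notations and Lemmas

The letter $C$ denotes constants depending only on $\Delta$ and $L$. Constants $C_\gamma$ may also depend on $\gamma$.

Give vertices *density* $1$ and midpoints density $\Delta/2$, and let $s$ be the density of sites. A $\Delta$-regular graph on $[N]$ then has $sN$ sites. For two kinds of points $x,y$ with densities $s_x,s_y$, let $n_{xy}(t)$ count the points of kind $y$ at distance $t$ from a given point of kind $x$ in $\mathbb T$. Then

$$s_x\,n_{xy}(t)=s_y\,n_{yx}(t).\tag{7}$$

The only nontrivial case is $\Delta(\Delta-1)^j=\frac\Delta2\cdot2(\Delta-1)^j$.

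**Lemma 1.** *(a) If $\log\mathbb E\,e^{\lambda g(w,\varepsilon)}\le\lambda^2v/2$ for all $w$ and $\lambda$, then $|\mathbb E\,g(W,\varepsilon)|\le\sqrt{2vI(W;\varepsilon)}$.*

*(b) If $Y\in\{\pm1\}^R$ and $h\in\mathbb R^R$ is a function of a finite random variable $V$, then*

$$\mathbb E\sum_rh_rY^r\le R\log2-H(Y\mid V)+\tfrac12\mathbb E\sum_rh_r^2.$$

Both parts follow from the Donsker–Varadhan formula. Part (a) is [23, Lemma 1]. For (b), compare the law of $Y$ given $V$ with the uniform law and use $\log\cosh x\le x^2/2$.

**Lemma 2** ([12, Chapter 9]). *Let $X$ be a sum of $n$ variables bounded by $1$ in absolute value, with a dependency graph of maximum degree at most $d$. Its $r$th cumulant has absolute value at most $2^{r-1}r^{r-2}n(d+1)^{r-1}$.*

Here a dependency graph is one in which any two disjoint families with no edge between them are independent.

For even $\Delta N=2M$, let $\pi$ be a uniform pairing of the half-edges $[N]\times[\Delta]$, and let $G_\pi$ be the resulting multigraph. Concavity of the logarithm shows that the number of pairings is $(2M-1)!!\ge(2M/e)^M$. The $t$ largest factors of this product have geometric mean at least $2M/e$. Hence

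$$(\Delta N)^{-t}\le\mathbb P(t\text{ given disjoint pairs belong to }\pi)\le\Big(\frac e{\Delta N}\Big)^t.\tag{8}$$

The probability that $G_\pi$ is simple is bounded away from zero, and conditionally on this event $G_\pi$ is a uniform regular graph [8]. Since (8) gives $\mathbb P(H\subseteq G_\pi)\le(e\Delta/N)^{|E(H)|}$, uniform regular graphs are spread.

**Lemma 3.** *For fixed $\gamma,\kappa>0$ and large $N$, with probability at least $1-e^{-\kappa N}$, at most $\gamma N$ sites of $G_\pi$ are not tree-like.*

*Proof.* Such a site is within distance $2L$ of a cycle of length at most $4L+1$, where loops and double edges count as cycles. If a maximal vertex-disjoint family of these cycles has $t$ members, there are at most $Ct$ such sites. By (8), the expected number of disjoint families of size $t$ is at most

$$\frac1{t!}\Big(\sum_{j\le4L+1}N^j\Delta^{2j}\Big(\frac e{\Delta N}\Big)^j\Big)^t\le\frac{C^t}{t!}.$$

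For $t$ proportional to $N$, this is $e^{-\Omega(N\log N)}$. ∎

## B Proof of Theorem 1

Take an optimizer $(b_K)$ of (3). Put $v_j=-1$ if $j$ is a training example with a positive label, and $v_j=1$ otherwise. The learner outputs

$$W_K=\sqrt{2b_K}\prod_{j\in K}v_j+\xi_K,$$

where the $\xi_K$ are independent standard Gaussians. For every split, the KL divergence of $W$ from the standard Gaussian law is $\sum_Kb_K\le\iota$. Thus $I(Z;W)\le\iota$.

Predict the positive label at $i$ exactly when the score

$$\sigma_i=\sum_{K\ni i}\sqrt{2b_K}\,W_K\prod_{j\in K\setminus\{i\}}v_j$$

is negative. This uses only $W$ and the training labels in $\mathcal N_i$.

Given $Z$, the variable $v_i\sigma_i$ is Gaussian with mean and variance $2\beta_i$. If $\beta_i>0$, it is positive with probability $(1+e_i)/2$, where $e_i=\operatorname{erf}\sqrt{\beta_i}$. A positive example therefore has expected loss $(1-e_i)/2$ in the training set and $(1+e_i)/2$ in the test set. For a negative example, or one with $\beta_i=0$, the two expected losses agree. Consequently

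$$\mathbb E\,\mathcal E=\frac1n\sum_{i\in D}\big(\mathbb E[\ell_i\mid i\notin T]-\mathbb E[\ell_i\mid i\in T]\big)=\frac1n\sum_{i\text{ positive}}\operatorname{erf}\sqrt{\beta_i}.\tag{9}$$

Concavity and monotonicity give $\operatorname{erf}(x)\ge\operatorname{erf}(1)\min\{1,x\}$ for $x\ge0$, and $\operatorname{erf}(1)>0.84$. This proves the first claim.

For the second, use an independent fair coin, stored in $W$, to decide which class plays the positive role. The information bound is unchanged, and the gap becomes $\frac1{2n}\sum_{i\in D}\operatorname{erf}\sqrt{\beta_i}$. ∎

## C Proof of Theorem 2

We first show that, for each fixed $\kappa$ and large $N$, inequality (4) holds for all subgraphs of $G_\pi$ with probability at least $1-e^{-\kappa N}$. The moment generating function is convex in the values of the $f_i$, so we may assume these values are $\pm1$.

### C.1 Small $\lambda$

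This step holds for every graph of maximum degree at most $\Delta$. We have $\mathbb EX=0$. The Fourier coefficient of $X$ at $S\subseteq D$ is $\sum_{i\in K(S)}\widehat f_i(S\setminus\{i\})$, where

$$K(S)=\{i\in S:S\setminus\{i\}\subseteq\mathcal N_i\}.$$

This set is empty or a clique. Cauchy–Schwarz, admissibility and Parseval's identity give

$$\operatorname{Var}X\le\sum_S\sum_{i\in K(S)}a_i\widehat f_i(S\setminus\{i\})^2\le\sum_ia_i.$$

Joining two summands when they share a coordinate gives a dependency graph of degree at most $Q^2-1$. By Lemma 2, the $r$th cumulant divided by $r!$ has absolute value at most $sN(2eQ^2)^r$. For $|\lambda|\le1/(4eQ^2)$, summing the cumulant series gives

$$\log\mathbb Ee^{\lambda X}\le\frac{\lambda^2}2\sum_ia_i+2sN(2eQ^2|\lambda|)^3.$$

Thus (4) holds for $|\lambda|\le\lambda_0$, where $\lambda_0>0$ depends only on $\Delta,L,\eta$.

### C.2 Counting copies of the split

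Fix an integer $R$, to be chosen later. None of the constants $C,C_\gamma$ depends on $R$. A *coloring* $c=(c^1,\ldots,c^R)$ assigns an element of $\{\pm1\}^R$ to every site of $G_\pi$.

A *covering* $\varphi:\mathbb T\to G_\pi$ maps the half-edges at each vertex bijectively to those at its image and respects the pairing. To draw a uniform covering, choose the image of a root $o$ uniformly. Then move outward, choosing each local bijection uniformly among those consistent with earlier choices. The image of each half-edge is uniform, and so is that of its partner. The law is therefore unchanged when the root moves to a neighbor, and it is invariant under $\operatorname{Aut}(\mathbb T)$. Put $Y_j=c(\varphi(j))$ for sites $j$ of $\mathbb T$.

For a vertex $x$ of $\mathbb T$, let $S_x$ be the set of sites within distance $L+1/2$. For an edge $xy$, put $S_{xy}=S_x\cap S_y$. Fix a neighbor $o'$ of $o$.

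Order the children of each vertex of $\mathbb T$. For $v\in[N]$, let $\varphi_v$ be the covering that sends $o$ to $v$ and assigns the available half-edges to the children in increasing order. The *view* of $v$ is $c\circ\varphi_v$ restricted to $S_o$. The *type* $\nu$ of $(\pi,c)$ is the empirical distribution of the $N$ views.

The pattern $Y_{S_o}$ is a sample from $\nu$ followed by an independent uniform automorphism of the rooted ball. Thus $H(\nu)\le H(Y_{S_o})$, and $\nu$ determines

$$F(\nu)=H(Y_{S_o})-\frac\Delta2H(Y_{S_{oo'}}).$$

**Lemma 4.** *The expected number of colorings of type $\nu$ is at most $e^{N(F(\nu)+C)}$.*

*Proof.* There are at most $e^{NH(\nu)}\le e^{NH(Y_{S_o})}$ sequences of views of type $\nu$. Fix one.

Each half-edge at $v$ corresponds to a directed edge $(o,x)$. Its *class* $z$ is the restriction of the view of $v$ to $S_{ox}$, up to isomorphism of trees with a distinguished directed edge. Its partner must have the class $\bar z$ obtained by reversing that edge.

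Let $N_z$ count the half-edges of class $z$. A compatible pairing requires $N_z=N_{\bar z}$. Each pair of classes $z\ne\bar z$ can be matched in $N_z!$ ways, and each class $z=\bar z$ in at most $(N_z-1)!!$ ways. The number of compatible pairings is therefore at most

$$\prod_zN_z^{N_z/2}=(2M)^Me^{-MH(z)},$$

where $H(z)$ is the entropy of the class of a uniform half-edge.

This random class is distributed as the class of $Y_{S_{oo'}}$, and each class contains at most $|S_o|!$ patterns. Hence $H(z)\ge H(Y_{S_{oo'}})-C$. The views and the pairing determine $c$. Dividing by the number of pairings, which is at least $(2M/e)^M$, proves the lemma. ∎

For fixed $R$ there are only polynomially many types. Markov's inequality and Lemma 3 show that, for fixed $\gamma,\kappa,R$ and large $N$, both of the following hold with probability at least $1-e^{-\kappa N}$:

- **(P1)** At most $\gamma N$ sites are not tree-like.
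- **(P2)** Every type $\nu$ has at most $e^{N(F(\nu)+C+\kappa)}$ colorings.

Neither property refers to a subgraph, weights or predictors. Fix a pairing with these properties, and then fix arbitrary $G\subseteq G_\pi$, $D$, $a$ and $X$.

### C.3 An entropy inequality on the covering tree

We first round the weights. For $\gamma\in(0,1)$, let $a_i'$ be the smallest multiple of $\gamma$ that is at least

$$\Big(\frac{1-\gamma}{a_i}+\frac\gamma Q\Big)^{-1}$$

and, if $i$ is not tree-like in $G_\pi$, also at least $Q$. Cliques have at most $Q$ members, so $a'$ is admissible. Its values lie in a fixed set of size $C_\gamma$. By (P1), we can choose $\gamma=\gamma(\Delta,L,\eta)$ so that

$$\sum_ia_i'\le\frac{\sum_ia_i}{1-\gamma}+\gamma(s+Q)N\le(1+\eta)\sum_ia_i+\frac{\eta N}2.\tag{10}$$

**Lemma 5.** *For every coloring $c$ of type $\nu$ and every $\lambda\in\mathbb R$,*

$$\lambda\sum_{r=1}^RX(c^r)\le N\big(sR\log2-F(\nu)\big)+\frac{R\lambda^2}2\sum_ia_i'+C_\gamma N.$$

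*Proof.* We construct an invariant order of the sites of $\mathbb T$, bound the information available at one site, and apply Lemma 1(b).

**The order.** Given $\varphi$, let $\widetilde G=\varphi^{-1}(G)$, which is a forest, and let $\widetilde D=\varphi^{-1}(D)$. For a point $p$ of $\mathbb T$, let $K_p$ consist of the sites of $\widetilde D$ within $\widetilde G$-distance $L/2$ of $p$. It is empty if $p\notin\widetilde G$. We claim that

$$\sum_{j\in K_p}1/a'_{\varphi(j)}\le1.$$

If some member of $K_p$ has a tree-like image, then $\varphi$ maps $K_p$ injectively onto a clique, and admissibility applies. Otherwise every weight in the sum is at least $Q\ge|K_p|$.

Let $P_p$ be the law of a subset of $K_p$ that equals $\{j\}$ with probability $1/a'_{\varphi(j)}$ and is otherwise empty. Regard the points as the vertices of the subdivided tree. For adjacent points $p,p'$, the laws $P_p$ and $P_{p'}$ have the same marginal $P_{pp'}$ on $K_p\cap K_{p'}$. Moreover, each $j\in\widetilde D$ belongs to $K_p$ for a nonempty connected set of points $p$.

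We can therefore generate a set $U\subseteq\widetilde D$ as follows. Sample $U\cap K_p$ from $P_p$ at one point, and move outward, sampling each new set conditionally on its overlap with the preceding one. On a finite subtree containing the starting point, the law is $\prod_pP_p/\prod_{pp'}P_{pp'}$ on its support. It does not depend on the starting point, so $(\varphi,U)$ is invariant. By construction,

$$\mathbb P(j\in U\mid\varphi)=1/a'_{\varphi(j)}\qquad(j\in\widetilde D).\tag{11}$$

Two members of $U$ have $\widetilde G$-distance greater than $L$. Otherwise both would belong to $K_p$ for the middle point $p$ of the path joining them.

Order the sites by placing those outside $U$ first and breaking ties with independent uniform variables. Denote this order by $\prec$, and its restriction to a set $S$ by $\prec_S$.

**The information at one site.** For a finite set $S$ containing $j$, define

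$$d(j,S)=R\log2-H\big(Y_j\mid{\prec_S},\ (Y_{j'})_{j'\in S,\ j'\prec j}\big).$$

This quantity is nonnegative, increasing in $S$, and invariant under automorphisms. The chain rule, applied for each value of $\prec_S$, gives

$$\sum_{j\in S}d(j,S)=|S|R\log2-H(Y_S\mid{\prec_S}),\qquad0\le H(Y_S)-H(Y_S\mid{\prec_S})\le\log|S|!.\tag{12}$$

Fix a site $i$ and a vertex $x_0$ within distance $1/2$ of it. By invariance, $d(j,S_x)$ depends only on the distance from $j$ to $x$. Likewise, $d(j,S_{xy})$ depends only on the distance from $j$ to the midpoint of $xy$. Thus (7) yields

$$\sum_{j\in S_o}d(j,S_o)-\frac\Delta2\sum_{j\in S_{oo'}}d(j,S_{oo'})=s\Big(\sum_{x:\,i\in S_x}d(i,S_x)-\sum_{xy:\,i\in S_{xy}}d(i,S_{xy})\Big).\tag{13}$$

The sums on the right run over the vertices and edges of a finite tree containing $x_0$. Match each edge with its endpoint farther from $x_0$. By monotonicity, the right side is at least $s\,d(i,S_{x_0})$.

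The same identity with $d$ replaced by $1$ gives $|S_o|-\frac\Delta2|S_{oo'}|=s$. Substituting (12) into (13), we obtain

$$s\,d(i,S_{x_0})\le sR\log2-F(\nu)+C.\tag{14}$$

**The predictor.** Suppose $i\in\widetilde D$. By lifting shortest paths, every member of $\mathcal N_{\varphi(i)}$ has a preimage in $\widetilde D\setminus\{i\}$ within $\widetilde G$-distance $L$ of $i$. Choose such preimages by a fixed rule. Then $f_{\varphi(i)}(c^r)=\tau(Y^r)$ for all $r$, where $\tau$ is a Boolean function on $\{\pm1\}^{S_{x_0}}$ that depends only on the chosen coordinates. If $i\in U$, all these coordinates lie outside $U$ and precede $i$.

Let $\zeta$ record whether $i\in U$ and, if so, the pair $(a'_{\varphi(i)},\tau)$. Its entropy is at most $C_\gamma$, independently of $R$. Let $V$ consist of $\zeta$ and the conditioning variables in $d(i,S_{x_0})$. Then

$$R\log2-H(Y_i\mid V)\le d(i,S_{x_0})+C_\gamma.$$

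Put $h_r=\lambda a'_{\varphi(i)}\tau(Y^r)$ if $i\in U$, and $h_r=0$ otherwise. Each $h_r$ is a function of $V$. The site $\varphi(i)$ is uniform among the $sN$ sites, and $Y$ is determined by $\varphi$. Hence (11) gives

$$\mathbb E\sum_rh_rY_i^r=\frac\lambda{sN}\sum_rX(c^r),\qquad\mathbb E\sum_rh_r^2=\frac{R\lambda^2}{sN}\sum_{j\in D}a_j'.$$

Apply Lemma 1(b), multiply by $sN$, and use (14). ∎

### C.4 Completing the proof

Group the colorings by type. By (P2) and Lemma 5,

$$\big(\mathbb Ee^{\lambda X}\big)^R=2^{-RsN}\sum_c\exp\Big(\lambda\sum_rX(c^r)\Big)\le\exp\Big(\frac{R\lambda^2}2\sum_ia_i'+(C_\gamma+\kappa)N\Big).$$

Choose $R$ so that $(C_\gamma+\kappa)/R\le\eta\lambda_0^2/4$. Taking $R$th roots and using (10) proves (4) for $|\lambda|\ge\lambda_0$. Together with Section C.1, this proves the claim for $G_\pi$.

Now call a simple graph $H$ on $[N]$ of maximum degree at most $\Delta$ *bad* if (4) fails on it for some $D,a,X,\lambda$. Apply the claim with $\eta/2$ to the pairing model on $N'$ vertices, where $N'\in\{N,N+1\}$ is even. The probability that $G_\pi$ contains a bad graph is at most $e^{-\kappa N}$, and $G_\pi$ has at most $2^{\Delta N}$ edge subsets. By (8),

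$$\sum_{H\text{ bad}}(2\Delta N)^{-|E(H)|}\le\sum_{H\text{ bad}}\mathbb P(H\subseteq G_\pi)\le2^{\Delta N}e^{-\kappa N}.$$

A spread graph therefore contains a bad graph with probability at most $\alpha^N(2\Delta)^{\Delta N/2}2^{\Delta N}e^{-\kappa N}$. This is at most $e^{-N}$ for sufficiently large $\kappa$. ∎

## D Proof of Theorem 3

We first pass from independent signs to a split of prescribed size.

**Lemma 6.** *Suppose $G$ has maximum degree at most $\Delta$ and satisfies (4), with parameter $\eta'$, for all site sets, admissible weights and local sums. Let $D'$ be a uniform $2k$-subset of $D$. For each value of $D'$, choose $A'\subseteq D'$ and admissible weights on $D'\setminus A'$. Then*

$$2k\,\Gamma(\iota)\le\mathbb E|A'|+\sqrt{2\iota\Big((1+\eta')\,\mathbb E\sum_{i\in D'\setminus A'}a_i+\eta'N\Big)}+4Q^2(1+\sqrt\iota).$$

*Proof.* Generate $D'$ by taking the smaller side of the split and, with fresh randomness, a uniform $k$-subset of the larger side. Given $D'$, the set $T\setminus D'$ is fixed and $T\cap D'$ is a uniform half of $D'$.

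On $D'$, put $\varepsilon_i=1$ for test examples and $\varepsilon_i=-1$ for training examples. Let $X(w,\varepsilon)$ be the local sum on $D'$ with $f_i=2\ell_i-1$. If a loss is undefined on some subsets of $\mathcal N_i$, extend it arbitrarily. Since $\sum_i\varepsilon_i=0$,

$$2k\,\mathbb E\,\mathcal E=\mathbb EX(W,\varepsilon),\qquad I(\varepsilon;W\mid D')\le I(T;W)\le\iota.$$

Fix $D'$, write $n'=2k$, and let $\iota'$ be the mutual information of $\varepsilon$ and $W$ given this value. Draw $J\sim\operatorname{Bin}(n',1/2)-k$ independently. Obtain $\varepsilon'$ by flipping $J$ uniformly chosen negative coordinates if $J\ge0$, and $|J|$ positive coordinates otherwise. Then $\varepsilon'$ is uniform on the cube and $I(\varepsilon';W)\le\iota'$.

Apply (4) to the summands in $D'\setminus A'$, conditionally on the signs in $A'$, and average over those signs. Bounding the other summands by one and using Lemma 1(a) gives

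$$|\mathbb EX(W,\varepsilon')|\le|A'|+\sqrt{2\iota'\Big((1+\eta')\sum_ia_i+\eta'N\Big)}.\tag{15}$$

It remains to compare $\varepsilon$ with $\varepsilon'$. Given $(\varepsilon,W)$, each coordinate is flipped with probability $p=\mathbb E|J|/n'\le1/(2\sqrt{n'})$. Any two are both flipped with probability at most $\mathbb EJ^2/k^2=1/n'$. Write $\varepsilon^j$ for $\varepsilon$ with coordinate $j$ flipped, and define

$$\mathcal LX(w,\varepsilon)=\sum_j\big(X(w,\varepsilon^j)-X(w,\varepsilon)\big).$$

Consider one summand of $X$, and suppose $t$ of its at most $Q$ coordinates are flipped. Its change equals the sum of the single-flip changes if $t\le1$. Otherwise the discrepancy is at most $2+2t\le6\binom t2$. Summing over the $n'$ terms gives

$$\big|\mathbb EX(W,\varepsilon')-\mathbb EX(W,\varepsilon)-p\,\mathbb E\mathcal LX(W,\varepsilon)\big|\le3Q^2.$$

For fixed $w$, the function $\mathcal LX$ has mean zero on the cube and changes by at most $4Q^2$ under one flip. The bounded-differences inequality [17] gives the hypothesis of Lemma 1(a) with $v=4n'Q^4$. Hence

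$$p\,|\mathbb E\mathcal LX(W,\varepsilon)|\le p\big(4Q^2\,\mathbb E|J|+Q^2\sqrt{8n'\iota'}\big)\le Q^2(1+\sqrt{2\iota'}).$$

The two expectations of $X$ thus differ by at most $4Q^2(1+\sqrt{\iota'})$. Combine this with (15) and average over $D'$ using Cauchy–Schwarz. ∎

We now prove the theorem. The lower bound is Theorem 1. For $\iota=0$, the upper bound follows from Lemma 6 with $A'=\emptyset$ and $a_i=Q$. For $\iota\ge n$ it is trivial, since $\Psi(\iota)=n$.

Assume $0<\iota<n$ and write $\Psi=\Psi(\iota)$. Take an optimizer of (3), and let $A=\{i:\beta_i\ge1\}$. For a clique $K$, multiply all budgets by $1-t$ and add $t\iota$ to $b_K$. For small $t>0$, optimality gives

$$|A|\sqrt{1-t}+\sum_{i\notin A}\sqrt{(1-t)\beta_i+t\iota\mathbf 1\{i\in K\}}\le\Psi,$$

with equality at $t=0$. Every $\beta_i$ is positive, since otherwise $K=\{i\}$ would gain order $\sqrt t$ at a cost of $O(t)$. Differentiating at zero yields

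$$\sum_{i\in K\setminus A}\frac\iota{\sqrt{\beta_i}}\le\Psi.$$

Thus $a_i=\Psi\sqrt{\beta_i}/\iota$ is admissible on $D\setminus A$, and these weights sum to $\Psi(\Psi-|A|)/\iota$.

Apply Theorem 2 with a small parameter $\eta'$, and Lemma 6 with $A'=A\cap D'$. Each site belongs to $D'$ with probability $q=2k/n\le1$. We also have $\sqrt\iota\le\Psi/\sqrt n$ and, by the arithmetic-geometric mean inequality,

$$|A|+\sqrt{2\Psi(\Psi-|A|)}\le\tfrac32\Psi.$$

It follows that

$$2k\,\Gamma(\iota)\le\sqrt q\,\Psi\Big(\frac32\sqrt{1+\eta'}+\frac{\sqrt{2\eta'N}+4Q^2}{\sqrt{2k}}\Big)+4Q^2.$$

Since $k\ge\eta N$, the bracket is at most $3/2+\eta$ for small $\eta'$ and large $N$. Dividing by $2k$ proves (5). ∎

## E Proof of Corollary 1

Fix small $\eta',\gamma>0$. By Theorem 2 and Lemma 3, with probability at least $1-2e^{-N}$, the graph satisfies (4) with parameter $\eta'$ and has at most $\gamma N$ sites that are not tree-like.

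For a point $p$ of $G$, let $K_p$ be the set of sites within distance $L/2$. This is a clique of size at most $\omega$.

**Lower bound.** Choose the kind of point that attains $\omega$ in $\mathbb T$, and let $P$ be the number of such points in $G$. Give each corresponding $K_p$ budget $\iota/P$, adding budgets when sets coincide. By (7), every tree-like site belongs to $K_p$ for exactly $\omega P/n$ of these points. It therefore has $\beta_i=\omega\iota/n$. Formula (9) holds for any feasible budgets, so it proves the lower bound when $\gamma\le\eta$.

**Upper bound.** In Lemma 6, take $A'=\emptyset$ and let $a_i$ be the size of the largest clique of $D'$ containing $i$. Always $a_i\le Q$.

Suppose $i$ is tree-like. A clique containing $i$, together with the shortest paths between its members, lies in a tree. It is therefore contained in $K_p$, where $p$ is the middle point between two of its farthest members. There are at most $Q^2$ possibilities for $p$. In particular, $a_i\le\omega$.

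Given $i\in D'$, any $t$ other sites all belong to $D'$ with probability at most $(2k/n)^t$. Expanding over subsets gives

$$\mathbb E\big[2^{|(K_p\cap D')\setminus\{i\}|}\mid i\in D'\big]\le(1+2k/n)^\omega.$$

Bounding the maximum over $p$ by a sum and using Jensen's inequality, we obtain

$$\mathbb E[a_i\mid i\in D']\le\bar\omega:=\min\{\omega,\ 1+2\log_2Q+3k\omega/n\}.$$

Thus $\mathbb E\sum_{i\in D'}a_i\le2k\bar\omega+Q\gamma N$. For sufficiently small $\eta',\gamma$ and large $N$, Lemma 6 and $k\ge\eta N$ give

$$\Gamma(\iota)\le\sqrt{(\bar\omega+\eta)\iota/k}+2Q^2/k.$$

Finally, $1+\eta\le2\le\log_2Q$, which yields (6). ∎

## F Proof of Proposition 1

Put $r=\lceil L/2\rceil-1$, so that $2r+1\le L$. Call a vertex $p$ a *center* if its ball of radius $r+1$ induces a tree. An edge is *live for $p$* if it is at distance $r+1/2$ from $p$ and the $r$ edges connecting it to $p$ all belong to $T$. Liveness does not depend on the training status of any edge at distance $r+1/2$ from $p$.

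For each center, let $\chi_p$ be $-1$ raised to the number of its live training edges. The learner stores

$$W_p=\sqrt{2\iota/N}\,\chi_p+\xi_p,$$

with independent standard Gaussian noise, together with an independent fair coin. As in Appendix B, $I(Z;W)\le\iota$.

An edge $i$ can identify the centers for which it is live by following training paths of length $r$. For each such center, it can reach every other live training edge in at most $2r+1$ steps without using $i$. It multiplies $W_p$ by the parity of those edges, sums over the centers, and predicts the positive label when the sum is negative. If there is no such center, it uses the coin.

Let $M_i$ be the number of these centers, and put $e_i=\operatorname{erf}\sqrt{M_i\iota/N}$. Given $T$, the expected loss is $(1-e_i)/2$ if $i\in T$ and $(1+e_i)/2$ otherwise. Hence

$$\mathbb E\,\mathcal E=\frac1{2n}\sum_i\big(\mathbb E[e_i\mid i\in T]+\mathbb E[e_i\mid i\notin T]\big).$$

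If $i$ is tree-like, every vertex at distance $r+1/2$ from it is a center. Under either conditioning, $M_i$ converges in law, uniformly over such $i$, to a variable $M_\infty$. This variable is the size of generation $r$ in a branching process with two ancestors and offspring law $\operatorname{Bin}(\Delta-1,\rho)$.

The offspring variance is at most $\mu$, so

$$\mathbb EM_\infty=2\mu^r,\qquad\operatorname{Var}M_\infty\le\frac{2\mu^{2r}}{\mu-1}\le2\mu^{2r}.$$

Cantelli's inequality gives $\mathbb P(M_\infty\ge\mu^r)\ge1/3$. Therefore, uniformly in $\iota$,

$$\mathbb E\,\mathcal E\ge\Big(\frac{0.84}3-o(1)\Big)\min\big\{1,\sqrt{\mu^r\iota/N}\big\}.$$

Substituting $N=2n/\Delta$ completes the proof. ∎
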